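# The reach of the golden ratio rule for unbending strategies beyond memory one

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbending strategy makes it profitable for an extortioner to become fair. For a class of memory-one unbending strategies, Chen and Fu showed that no reactive player can beat the mutual cooperation payoff once the benefit-to-cost ratio reaches the golden ratio. We determine how far this rule extends to finite-state strategies. We consider the undiscounted, error-free donation game with unique stationary distributions, and reactive players who never cooperate after the co-player defects. If the unbending strategy has one closed class of states against constant defection, the golden ratio remains the sharp threshold at every memory. If it has at most $m$ closed classes against constant cooperation and satisfies a connectivity condition called regularity, the sharp threshold is a number $r_m$ governed by Gaussian quadrature. Here $r_2=(1+\sqrt5)/2$, $r_3=1+\sqrt3$, and $r_m\sim m^2/j_0^2$, where $j_0$ is the first positive zero of the Bessel function $J_0$. For regular memory-$n$ strategies the threshold is $4^{n+o(n)}$. Without regularity there is no threshold: at every ratio of at least 6, some memory-25 unbending strategy concedes payoffs arbitrarily close to the temptation payoff.

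## I. Introduction

Repeated interaction allows a player to shape the incentives of a self-interested opponent. A standard setting is the donation game, a Prisoner's Dilemma in which a cooperator pays a cost $c>0$ to give the co-player a benefit $b>c$. Mutual cooperation yields $b-c$ per round, while defecting against a cooperator yields the temptation payoff $b$.

Press and Dyson [1] discovered that a player X can enforce the payoff relation $s_X=\chi s_Y$, with $\chi>1$, against any co-player Y. These extortionate zero-determinant (ZD) strategies have a second parameter, the normalization factor $\phi$. Chen and Fu [2] call Y *unbending* if the payoffs do not depend on $\phi$ and the extortioner's payoff decreases with $\chi$. They characterized several memory-one classes of such strategies, which were later studied in spatial populations [3].

This definition concerns extortioners only, but a learner may leave that family. In [4], Chen and Fu let X use any reactive strategy $(p_1,p_2)$ against their class A. They proved that the best payoff is attained either at $p_1=1$, where it equals $b-c$, or at $(0,0)$. The first case always holds if $r=b/c\ge(1+\sqrt5)/2$. This *rule of the golden ratio* turns resistance to extortion into protection against other players.

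Longer memory has been studied for related properties. Glynatsi et al. [5] characterize partner strategies that react to several past moves, and Dimou and McAvoy [6] show that reactive learning strategies enforce every enforceable payoff identity. Neither treats the unbending property. To our knowledge, the rule in [4] is the strongest result of its kind, and its proof uses explicit memory-one formulas.

In the present work, Y may be any finite stochastic automaton whose play against each extortioner has a unique stationary distribution. We study the edge $p_2=0$, where the rule is decided in [4]; away from it, the rule already fails at memory two (Example 1). The answer depends on Y's *moods*, the closed classes of its states against a constant co-player. With one mood against defection, the golden ratio survives (Theorem 1). If some mood can be reached from all others through isolated switches of X, we call Y *regular*. For regular strategies we find the exact threshold in terms of the number of moods (Theorem 2) and its exponential growth rate in terms of memory (Theorem 3). Without regularity, memory 25 rules out any finite threshold (Theorem 4).

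## II. Reactive Players against Finite-State Unbending Players

*a) Payoff structure – extortioners as slow reactive players:* Put $\tau=1/r$ and $\kappa=r-1$. Outcomes CC, CD, DC, DD list the move of X first. For $0<t<1$ and $0<\lambda\le1$, let $u=1-t$, and let X cooperate after these outcomes with probabilities

$$\mathbf p(t,\lambda)=[\,1-\lambda u,\ 1-\lambda,\ \lambda t,\ 0\,].$$

Thus X follows the reactive strategy $(t,0)$ with probability $\lambda$ and otherwise repeats its move. The extortioners are exactly the members with $t>\tau$, through

$$t=\frac{c\chi+b}{b\chi+c},\qquad \lambda=\phi(b\chi+c).$$

Note that $dt/d\chi<0$. If $x$ and $y$ are the probabilities that X and Y cooperate in some round, then X cooperates in the next round with probability

$$(1-\lambda)x+\lambda ty. \tag{1}$$

The stationary cooperation rates therefore satisfy

$$x=ty,\qquad s_X=(b-ct)y=c(\kappa+u)y,\qquad s_Y=(bt-c)y. \tag{2}$$

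*b) Unbending strategies of arbitrary memory:* A *finite-state strategy* has finitely many states, each with a probability of cooperating. The next state is drawn from a distribution that depends on the current state and outcome. In a *memory-$n$ strategy*, the state is the window of the last $n$ outcomes.

Throughout, we require the joint Markov chain of the two players to have a unique stationary distribution for every extortioner. The set of possible transitions does not depend on $t$, so this then holds for every $\mathbf p(t,\lambda)$.

**Definition 1** (Unbending and exploitable strategies). Following [2], [4], Y is *unbending* if, for $\tau<t<1$, the payoffs are independent of $\lambda$ and $\partial s_X/\partial t>0$. It is *exploitable* if some reactive strategy $(t,0)$ with $0<t<1$ earns more than $b-c$ against it.

The rate $y$ is rational in $(t,\lambda)$. For an unbending strategy it is therefore independent of $\lambda$ for all $t\in(0,1)$. It is also positive, since otherwise it would vanish identically. We will use the function

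$$f(u)=\frac{c}{s_X}-\frac1\kappa. \tag{3}$$

When $y$ is positive and independent of $\lambda$, the strategy is unbending if and only if $f'>0$ on $(0,1-\tau)$. It is exploitable if and only if $f$ is negative somewhere in $(0,1)$.

Class A of [4] consists of strategies that repeat their move after X cooperates. They cooperate with probability $q_2$ after DC and $q_4$ after DD, where $q_a<q_2<1$ and $0<q_4\le h_A(q_2)$ for the explicit bounds $q_a$ and $h_A$ given there.

**Example 1** (Failure away from the edge). Modify a class A strategy so that it cooperates after the two outcomes (DD, CD). No extortioner produces this pattern, so the resulting memory-two strategy is still unbending. Against the reactive player $(0,1)$, play consists of runs of DC with mean length $1/(1-q_2)$, separated by at most three rounds. Hence $s_X\to b$ as $q_2\to1$, at every $r$.

This example uses a history that the definition leaves unconstrained. No such history exists on the edge $p_2=0$, where every possible finite history is also possible against an extortioner.

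**Definition 2** (Moods and regularity). A *C-mood* of Y is a closed communicating class of its states when X always cooperates. A *D-mood* is such a class when X always defects. Draw an arrow from one mood to another if a single permanent switch of X leads from the first to the second with positive probability. A switch from D to C is allowed only just after Y has cooperated. The strategy is *regular* if some mood can be reached from every mood along arrows.

*Remark.* A strategy with a single D-mood is regular. This covers every memory-$n$ strategy that randomizes whenever X has defected $n$ times in a row. It also covers every memory-one unbending strategy, since two D-moods would make DD absorbing.

Let $z_j$ be Y's cooperation rate in C-mood $j$, and $y_i$ its rate in D-mood $i$. Since the payoff does not depend on $\lambda$, we may compute it as $\lambda\to0$. We use the classical aggregation of nearly decomposable chains [7].

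**Proposition 1** (The slow limit). Let Y be regular and unbending, with $m$ C-moods. Then $s_X$ is a convex combination of the numbers $bz_j-c$ and $by_i$. Moreover,

$$y=\frac{U(u)}{tU(u)+B(u)}, \tag{4}$$

where $U$ and $B$ are polynomials, $\deg U\le m-1$, $\deg B\le m$, and $U\neq0$ has nonnegative coefficients. If there is a single D-mood, with cooperation rate $y_0$, then for some probability vector $(\mu_j)$,

$$\frac1y=t+\frac1{y_0M(t)},\qquad M(t)=\sum_j\frac{\mu_j}{1-tz_j}. \tag{5}$$

*Proof.* Let the joint chain record X's current move and Y's current state. Its transition matrix is $Q_\lambda=Q_0+\lambda G$. Under $Q_0$ player X never switches, so the closed classes of $Q_0$ are the moods. Let $\pi_0$ be a limit point of the stationary distributions $\pi_\lambda$ as $\lambda\to0$. It is stationary for $Q_0$, and hence is a mixture of the stationary laws $\nu_a$ of the moods. This proves the first claim. Write $\gamma_j$ and $\delta_i$ for the weights of the C-moods and D-moods.

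Let $h_a$ be the vector of absorption probabilities into mood $a$ under $Q_0$. From $Q_0h_a=h_a$ we get $\pi_\lambda Gh_a=0$, and so $\pi_0Gh_a=0$. The weights are therefore stationary for the continuous-time chain on moods with generator $(\nu_{a'}Gh_a)_{a',a}$.

The matrix $G$ switches X's move at rates $u,1,t,0$ after CC, CD, DC, DD. Consequently, there are nonnegative constants $e_{ji},e'_{ji},g_{ij}$ such that:

- the rate from C-mood $j$ to D-mood $i$ is $e_{ji}+e'_{ji}u$, and these rates sum over $i$ to $1-tz_j$;
- the rate from D-mood $i$ to C-mood $j$ is $tg_{ij}$, and these rates sum over $j$ to $ty_i$.

The positive rates are the arrows, so regularity makes the stationary weights unique. A D-mood with $y_i=0$ would be absorbing and would force $y=0$. Thus every $y_i$ is positive, and

$$t\delta_i=\sum_j\gamma_j(e_{ji}+e'_{ji}u)/y_i.$$

Eliminating $\delta$ shows that $\gamma$ is invariant for the chain on C-moods with rates $\sum_i(e_{ji}+e'_{ji}u)g_{ik}/y_i$ from $j$ to $k$. This chain has one closed class. By the Markov chain tree theorem [8], $\gamma_j$ is proportional to the sum $U_j$, over spanning trees directed toward $j$, of the product of their $m-1$ rates. Put

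$$U=\sum_jU_j,\qquad B=\sum_{j,i}U_j(e_{ji}+e'_{ji}u)/y_i.$$

Then $x=U/(U+B/t)$, and (2) gives (4).

With one D-mood, put $\mu_j=g_{0j}/y_0$. Balance at C-mood $j$ reads $\gamma_j(1-tz_j)=\delta_0ty_0\mu_j$. Hence $x/(1-x)=ty_0M$, which gives (5). ∎

## III. Limits of Steering Control over Self-Interested Players

We now ask at which ratios an unbending strategy can be exploitable. We treat a single D-mood first, then several moods, and finally strategies that must store their mood in the last $n$ outcomes.

### The impact of a single D-mood on the maximum of the payoff

**Theorem 1** (The golden ratio at every memory). Let Y be a finite-state unbending strategy with a single D-mood. For every reactive strategy $(t,0)$ with $0\le t<1$,

$$s_X\le\begin{cases}b-c,& r\ge(1+\sqrt5)/2,\\[4pt] \dfrac{(b^2+bc-c^2)^2}{4bc(b+c)},& 1<r<(1+\sqrt5)/2.\end{cases}$$

The second bound exceeds $b-c$. Some class A strategy attains it at $t=0$ and is exploitable.

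*Proof.* By Proposition 1, $s_X\le\max\{b-c,\,by_0\}$, and $s_X=by_0$ at $t=0$. It remains to bound $y_0$.

By continuity, $\partial s_X/\partial t\ge0$ at $t=\tau$. Using (2) and (5), this becomes

$$y_0\le\frac{(1-\tau^2)M'(\tau)-\tau M(\tau)}{M(\tau)^2}.$$

Since $z_j\le1$,

$$M'(\tau)=\sum_j\frac{\mu_jz_j}{(1-\tau z_j)^2}\le\frac1{1-\tau}\sum_j\frac{\mu_jz_j}{1-\tau z_j}=\frac{M(\tau)-1}{\tau(1-\tau)}.$$

Writing $w=1/M(\tau)\in[1-\tau,1]$, we obtain

$$y_0\le\Phi(w):=\frac{(1+\tau-\tau^2)w-(1+\tau)w^2}{\tau}.$$

This parabola satisfies $\Phi(1-\tau)=1-\tau$ and peaks at $w^*=(1+\tau-\tau^2)/(2+2\tau)$. We have $w^*\le1-\tau$ exactly when $\tau^2+\tau\le1$, that is, when $r\ge(1+\sqrt5)/2$. In that case $by_0\le b-c$. Otherwise $w^*\in(1-\tau,1)$, and $b\Phi(w^*)>b-c$ is the second bound.

For class A we have $y_0=q_4/(1-q_2+q_4)$. Substituting $q_4=h_A(q_2)$ from [4] gives

$$y_0=\frac{(b-c)[(b^2+bc-c^2)q_2-(b-c)c]}{b(b-c+cq_2)^2}=\Phi\Big(\frac{b-c}{b-c+cq_2}\Big).$$

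Below the golden ratio, choose $q_2\in(0,1)$ so that the argument equals $w^*$. This choice is admissible: $0<\Phi(w^*)<1/2$ gives $q_2>q_a$ and $q_4<1$. Finally, (5) shows that $s_X\to by_0$ as $t\to0$. ∎

### The impact of multiple moods on the critical ratio

#### A. An Extremal Problem for Polynomials

With several D-moods, Y can accumulate information about X across switches. The following problem will measure exactly how much this matters.

**Definition 3** (Witnesses). A real polynomial $W$ is a *witness at ratio $r$* if

(i) $W(0)=0$;

(ii) $F(u)=W(u)/(\kappa+u)$ satisfies $F'>0$ on $[0,1-\tau]$;

(iii) $W(v)<0$ for some $v\in(0,1)$.

For $m\ge2$, let $r_m$ be the supremum of the ratios that admit a witness of degree at most $m$.

We may always take the leading coefficient to be negative. Otherwise $W$ has a root $w>v$. Dividing by $1-u/w$ then multiplies $F$ by a positive increasing function on $[0,v]$, lowers the degree, and reverses the leading sign.

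For $m=2k$, consider the $k$-point Gauss rule on $[0,1]$. For $m=2k+1$, consider the Radau rule with the node $0$ and $k$ further nodes. Both rules have positive weights $\omega_i$ and integrate polynomials of degree at most $m-1$ exactly [9]. Their interior nodes $u_1<\dots<u_k$ are the zeros of the Jacobi polynomial $P_k^{(0,m-2k)}(2u-1)$. Put $\xi_m=1-u_k$. If $2u_k-1=\cos\theta$, then $k\theta\to j_0=2.4048\ldots$ [9, Theorem 8.1.2]. Hence $\xi_m\sim j_0^2/m^2$.

Quadrature is a classical tool for such extremal problems, going back to Chebyshev [9, §7.72]. For $0<w<1-\xi_m$, define the polynomial of degree $m$

$$H_{m,w}(u)=\int_0^u(w-v)\,v^{m-2k}\prod_{i=1}^{k-1}(v-u_i)^2\,dv. \tag{6}$$

It is strictly increasing on $[0,w]$. The integrand is negative at $u_k$ and vanishes at all other nodes, so $H_{m,w}(1)<0$.

**Proposition 2** (The critical ratios). A witness of degree at most $m$ exists if and only if $1<r<r_m$. Furthermore,

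$$r_2=\frac{1+\sqrt5}2,\qquad r_3=1+\sqrt3,\qquad \frac1{\xi_m}-1\le r_m\le\frac1{\xi_m}.$$

In particular, $r_m\sim m^2/j_0^2$.

*Proof.* *Upper bound.* A witness $W=(\kappa+u)F$ has $W'>0$ on $[0,1-\tau]$. If $\tau\le\xi_m$, quadrature gives $W(v)=v\sum_i\omega_iW'(vu_i)>0$ for every $v\in(0,1)$, where the sum runs over all nodes. This contradicts (iii).

*A change of variable.* Let $0<\sigma<1$ and $\rho>1$ satisfy $\rho\sigma\le\tau$. Put

$$L(u)=(\rho-1)u+1-\tau,\qquad \psi(u)=\frac{\rho(1-\sigma)u}{L(u)}.$$

On $[0,1]$, the function $L$ is positive and increasing, and $\psi'>0$. Also $\psi(0)=0$, $\psi(1-\tau)=1-\sigma$ and $\psi(1)\ge1$.

*The admissible ratios form an interval.* Let $W$, with associated function $F$, be a witness at a ratio $1/\sigma>r$. Take $\rho=(1+\tau)/(1+\sigma)$. Then $\rho\sigma<\tau$ and

$$\frac1\sigma-1+\psi(u)=\frac{(1-\sigma)\tau}{\sigma}\cdot\frac{\kappa+u}{L(u)}.$$

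The polynomial $L^mW(\psi)$ has degree at most $m$, and its quotient by $\kappa+u$ is a positive multiple of $L^{m-1}F(\psi)$. It is therefore a witness at $r$. Being a witness is also an open condition in $r$, which proves the first claim.

*Lower bound.* Suppose $r+1<1/\xi_m$. Take $\sigma=1/(r+1)$ and $\rho=1+\tau$, so that $L=\tau(\kappa+u)$. Choose $w\in(1-\sigma,1-\xi_m)$. For small $\varepsilon>0$, the polynomial $H=H_{m,w}+\varepsilon u$ has $H'>0$ on $[0,1-\sigma]$ and $H(1)<0$. Then $L^mH(\psi)$ is a witness at $r$, with $F=\tau L^{m-1}H(\psi)$.

*Small degrees.* Up to scaling, a witness of degree two or three with negative leading coefficient is $u(w-u)$ or $u(u+a)(w-u)$, where $1-\tau<w<1$ and $a>0$. We have

$$\frac{F'}F=\frac{\kappa}{u(\kappa+u)}+\Big[\frac1{u+a}\Big]-\frac1{w-u},$$

with the bracketed term present only in degree three. This expression decreases in $u$, so it suffices to test $u=1-\tau$. There its supremum over $w$ and $a$ is $1/(1-\tau^2)+[1/(1-\tau)]-1/\tau$. This is positive exactly when $\tau^2+\tau>1$ in degree two, and when $2\tau^2+2\tau>1$ in degree three. ∎

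#### B. Exact Threshold for the Payoff

To turn a witness into a strategy, we need independence of $\lambda$ to hold exactly. We use a birth–death automaton, a device familiar from finite-memory hypothesis testing [10], and let it change level only at one fixed outcome.

**Proposition 3** (Ladder strategies). Let $U=\sum_{j=0}^{m-1}a_ju^j$ and $V=\sum_{j=1}^{m-1}d_ju^j$, with all the displayed coefficients positive. There is a regular strategy with $m$ C-moods such that, for all $t$ and $\lambda$,

$$y=\frac U{U+V},\qquad\text{and hence}\qquad f=\frac{\kappa V-uU}{\kappa(\kappa+u)U}. \tag{7}$$

*Proof.* Set $d_0=0$. The strategy has levels $0,\dots,m-1$. At level $j$ it cooperates independently with probability $z_j=a_j/(a_j+d_j)$. After the outcomes (CC, DC), it moves up one level with probability $\alpha_j$, provided $j<m-1$. After (CD, DC), it moves down one level with probability $\beta_j$, provided $j>0$. All these probabilities $\alpha_j,\beta_j$ lie in $(0,1)$.

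Each level is one C-mood and one D-mood. There are arrows from C-mood $j$ to D-mood $j-1$ and from D-mood $j$ to C-mood $j$, so the strategy is regular. Mutual cooperation at level 0 is reachable from every state, even for $\lambda=1$. The stationary distribution is therefore unique.

Every stay at a level begins just after DC and ends with DC. Since X has memory one, the rounds spent at level $j$, read consecutively, have the law of play against level $j$ alone. In that play X cooperates at rate $tz_j$, independently of Y's current move. The patterns (CC, DC) and (CD, DC) thus have frequencies

$$\lambda tu\,z_j^3\qquad\text{and}\qquad\lambda t\,z_j^2(1-z_j). \tag{8}$$

Let $T_j$ be the long-run share of rounds at level $j$. The numbers of upward and downward crossings between adjacent levels differ by at most one, so

$$T_j\,\alpha_j\,u\,z_j^3=T_{j+1}\,\beta_{j+1}\,z_{j+1}^2(1-z_{j+1}).$$

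The factor $\lambda t$ has cancelled. Choose the constants $\alpha_j/\beta_{j+1}$ so that $T_j\propto(a_j+d_j)u^j$. Then $y=\sum_jT_jz_j=U/(U+V)$. ∎

**Theorem 2** (Exact threshold for regular strategies). Let $m\ge2$. An exploitable regular unbending strategy with at most $m$ C-moods exists if and only if $r<r_m$.

*Proof.* Suppose such a strategy exists. By (3) and (4), $fU$ is a polynomial of degree at most $m$ divided by $\kappa+u$. On $(0,1-\tau)$ the function $f$ is increasing. It is also nonnegative there, because $s_X\le\lim_{t\to1}s_X\le b-c$. Since $U$ has nonnegative coefficients, $fU$ is nonnegative and nondecreasing on $[0,1-\tau]$. By exploitability, it is negative at some $v\in(0,1)$. For small $\varepsilon>0$, the function

$$F=fU-(fU)(0)+\varepsilon u$$

therefore gives a witness $(\kappa+u)F$ of degree at most $m$. Hence $r<r_m$.

Conversely, let $r<r_m$. Take a witness $W$ of degree $k\le m$ with leading coefficient $-1$. Necessarily $k\ge2$. For $\eta>0$, put

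$$U=\sum_{j=0}^{k-1}\eta^ju^j,\qquad \kappa V=uU+\eta^{k-1}W.$$

The terms of degree $k$ cancel, and $V(0)=0$. For $1\le j\le k-1$, the coefficient of $u^j$ in $\kappa V$ is $\eta^{j-1}+O(\eta^{k-1})$, which is positive for small $\eta$. Proposition 3 supplies a regular strategy with $k$ C-moods and

$$f=\frac{\eta^{k-1}}\kappa\cdot\frac FU.$$

This is negative wherever $W$ is. As $\eta\to0$, we have $U\to1$ and $U'\to0$ uniformly on $[0,1]$. Hence $f'>0$ on $[0,1-\tau]$ for small $\eta$. ∎

**Example 2** (Three levels beat the golden ratio). Let $r=2$, $U=1+u/2+u^2/4$ and $V=u+29u^2/40$. The ladder cooperates with probabilities $1$, $1/3$ and $10/39$ at its three levels, and

$$f=\frac{u^2(9/10-u)}{4(1+u)U}.$$

On $(0,1/2]$ we have $f'/f\ge4-\frac23-\frac52-\frac34>0$, so the ladder is unbending. Yet every reactive player $(t,0)$ with $0<t<1/10$ earns more than $b-c$.

### The impact of bounded memory on the critical ratio

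#### A. Storing the Level in the Moves

A ladder remembers its level indefinitely, whereas a memory-$n$ player must keep writing the level into its own moves. By (1), X's cooperation probability depends only on the marginal probabilities of those moves. A code that is complemented at random therefore leaves it undisturbed.

Fix integers $k\ge4$ and $K\ge0$, and let $m\le\max\{3,2^{Kk}\}$. A *block of level $j$*, for $1\le j<m$, is the following sequence of moves of Y.

1. The first move is a fair coin toss.
2. Y then reads the word
$$0\;1^{k+1}\;0\;E\;0\;G_1\,0\;\cdots\;G_K\,0,$$
repeating its previous move at each 0 and changing it at each 1.
3. The last three moves are independent fair coin tosses.

The two-bit label $E$ records $j\bmod3$ when $j\ge2$, and takes its fourth value when $j=1$. The $k$-bit pieces $G_1,\dots,G_K$ form the $j$th word of the binary Gray code, in which consecutive words differ in one bit. A block has length $\ell=k+10+K(k+1)$, and each of its moves is C with probability $1/2$. We call its first $k+7$ rounds the *header*.

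A *coded strategy* cooperates at level 0 and plays blocks at the other levels, subject to three conditions.

(i) A stay at level 0 lasts at least two rounds. After each round it ends, and a block of level 1 begins, with a probability below 1 that depends only on the last three outcomes.

(ii) A block of level $j\ge2$ directly follows a block of level $j-1$, $j$ or $j+1$.

(iii) After the first round of a block, all later behavior depends only on that block's level and on the outcomes from that round onward.

**Proposition 4** (Coded strategies have bounded memory). For every $n\ge2k+17+K(k+1)$, a coded strategy generates the same play as a memory-$n$ strategy. From an arbitrary initial window, the latter enters such play within $n$ rounds.

*Proof.* Start at level 0 after a long run of CC, and allow arbitrary moves of X. Number the last $N=\ell+k+7\le n$ rounds $1,\dots,N$. We show that they determine Y's level at one of these rounds.

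Outside the marker $1^{k+1}$, Y changes its move at most $k$ times in a row. Indeed, the final three tosses and the following round give at most four changes, and are followed by a repetition. Complete headers can therefore be recognized.

If no complete header is visible, round $\ell$ was played at level 0. Otherwise its block would begin in rounds $1,\dots,\ell$, and its header would be visible.

Now suppose a complete header is visible, and let $j$ be the level of its block. The label determines $j$ if $j=1$ or $K=0$. In the remaining case, the preceding block has a level $j'$ with $|j-j'|\le1$. Read each Gray bit from the current block if it is visible. If it falls in a round $i>N$, read it instead from round $i-\ell>k+7$ of the preceding block. The two Gray words differ in at most one bit, so the word obtained is that of $j$ or of $j'$. Together with $j\bmod3$, it determines $j$.

By (i) and (iii), the probability that Y cooperates next, given the entire history, is thus a function of the last $n$ outcomes. Use this function on the windows that can occur, and cooperate on all others. A window that can occur is followed only by such windows. By (i), every window in which Y always cooperates can occur, which proves the last claim. ∎

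#### B. Growth of the Threshold

Let $r^{(n)}$ be the supremum of the ratios at which some regular memory-$n$ unbending strategy is exploitable.

**Theorem 3** (Exponential growth for regular strategies). We have $r^{(1)}=(1+\sqrt5)/2$ and $r^{(2)}\le1+\sqrt3$. As $n\to\infty$,

$$4^{\,n-O(\sqrt n)}\le r^{(n)}\le O(4^n).$$

*Proof.* The C-moods are disjoint subsets of the $2^n$ windows in which X always cooperates. Only the two constant windows can form a mood alone, so there are at most $2^{n-1}+1$ C-moods. Theorem 2 and Proposition 2 give the upper bounds, and Theorem 1 gives equality for $n=1$.

For the lower bound, let $K=k$ be the largest integer with $k^2+3k+17\le n$. Put $m=2^{k^2}=2^{n-O(\sqrt n)}$. For large $n$ the interval $4m+1\le r<1/\xi_{m-1}$ is nonempty. We construct a strategy for every $r$ in it, which suffices because $1/\xi_{m-1}\sim m^2/j_0^2$.

*A ladder of fair coins.* Choose $w\in(1-\tau,1-\xi_{m-1})$, and let

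$$W=uH_{m-1,w}=\sum_{i=1}^mW_iu^i.$$

Then $W_m<0$ and $W(1)<0$. All roots of $H'_{m-1,w}$ lie in $[0,1]$, so integrating term by term gives $|W_{m-i}/W_m|\le\binom{m-1}i\le m^i$. Since $\kappa\ge4m$, every tail sum $\sum_{i>j}W_i\kappa^i$ with $0\le j<m$ lies between $2/3$ and $4/3$ times $W_m\kappa^m$. In particular, $W(\kappa)<0$. Define the polynomials

$$U=\frac{1-W(u)/W(\kappa)}{1-u/\kappa},\qquad V=U-1.$$

The coefficients of $U$ satisfy $a_0=1$ and

$$a_j=\kappa^{-j}\,\frac{\sum_{i>j}W_i\kappa^i}{W(\kappa)}\in\Big[\tfrac12\kappa^{-j},\,2\kappa^{-j}\Big].$$

Proposition 3 applies, with $z_j=1/2$ for every $j\ge1$, and gives

$$f=\frac{W}{|W(\kappa)|\,(\kappa+u)\,U}.$$

This is negative near $u=1$. On $(0,1-\tau)$ it is positive, and $W'/W\ge1/u>1$. Therefore

$$\frac{f'}f\ge1-\frac1\kappa-U'(1)\ge1-\frac1\kappa-\frac{2\kappa}{(\kappa-1)^2}>0.$$

The ladder is unbending and exploitable.

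*Coding the ladder.* At each level $j\ge1$, replace the independent tosses by blocks of level $j$. Test for (CC, DC) and (CD, DC) only in the last two rounds of a block. The result is a coded strategy, and its stays still begin after DC and end with DC.

Against one coded level alone, (1) shows that X cooperates with stationary probability $t/2$ at every position of the block. The last two moves of Y are fresh fair tosses. The frequencies (8) at levels $j\ge1$ are thus simply divided by $\ell$. Dividing $\alpha_0$ by $\ell$ restores the shares $T_j$, so $y$ is unchanged. The coded ladder is regular by the same arrows as before.

Now apply Proposition 4. Windows that cannot occur are transient, and the two strategies generate the same play. The moods of the memory-$n$ strategy are therefore the sets of windows seen in the moods of the coded ladder, and the arrows carry over. Hence it is regular. Its stationary distribution is unique because the all-CC window is reachable from every window. ∎

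#### C. Loss of the Threshold

An irregular strategy can react to pairs of switches in quick succession while ignoring isolated ones. This allows it to tell very small values of $t$ from those used by extortioners.

**Theorem 4** (No threshold without regularity). For every $r\ge6$, there is a memory-25 unbending strategy against which the payoff of the reactive player $(t,0)$ tends to $b$ as $t\to0$.

*Proof.* Take $k=4$ and $K=0$, so that $\ell=14$, and use levels $0,1,2$. After a round at level 0, if the last three outcomes are (CC, DC, CC), Y moves to level 1 with probability $1/(16\ell)$.

Call a block *marked* if its second-last outcome is DC and X cooperates in its last round. A marked block is *good* if it ends with CC. It is *brief* if it ends with CD and X defects in the following round. A block has level 2 if the most recent earlier marked block was brief, and level 1 otherwise. This is known after the block's first round, which is a fair toss at either level.

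Fix $\eta\in(0,1)$. At the end of a good block, Y returns to level 0 with probability

$$\tfrac12\,\mathbf 1\{\text{the third-last outcome is CD}\}+\tfrac\eta2\,\mathbf 1\{\text{the block has level 2}\}.$$

This is a coded strategy, so Proposition 4 realizes it with memory 25. The all-CC window is always reachable, so the stationary distribution is unique.

All passages to and from level 0 occur at the outcome CC. As in Proposition 3, we may therefore concatenate the rounds at level 0, and separately those at levels 1 and 2.

At level 0, X cooperates at rate $t$. The pattern (CC, DC, CC) has frequency $t\cdot\lambda u\cdot\lambda t$, so departures occur at rate $\lambda^2t^2u/(16\ell)$ per round.

At levels 1 and 2, X cooperates with probability $t/2$ at every position. Blocks ending in (CD, DC, CC) have frequency $\lambda^2t^2/16$, and marked blocks have frequency $\lambda t(2-t)/4$. By the strong Markov property, the types of successive marked blocks are independent. Each is good with probability $1/2$ and brief with probability $\lambda/2$. Good blocks of level 2 thus have frequency $\lambda^2t(2-t)/16$. Returns to level 0 occur at rate

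$$\frac{\lambda^2t\,[\,t+\eta(2-t)\,]}{32\ell}$$

per round. Balancing departures and returns, the time at levels 1 and 2 is $2g$ times the time at level 0, where

$$g=\frac{tu}{t+\eta(2-t)}.$$

Hence $y=(1+g)/(1+2g)$, independently of $\lambda$. For fixed $\eta$, we have $g\to0$ and $s_X\to b$ as $t\to0$.

It remains to choose $\eta$. As $\eta\to0$, the function $g$ converges to $u$, together with its derivative, uniformly for $\tau\le t\le1$. Consequently,

$$\frac{\partial\log s_X}{\partial u}\longrightarrow\frac1{\kappa+u}-\frac1{(1+u)(1+2u)}$$

uniformly on $[0,1-\tau]$. The limit is negative there because $\kappa\ge5>1+2u+2u^2$. The strategy is therefore unbending for small $\eta$. ∎

To summarize, the critical ratio above which no unbending strategy is exploitable is as follows.

| Family of strategies | Critical ratio |
|---|---|
| One D-mood, any number of states | $(1+\sqrt5)/2$ |
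| Regular, at most $m\ge2$ C-moods | $r_m\sim m^2/j_0^2$ |
| Regular, memory $n$ | $4^{n+o(n)}$ |
| All strategies of memory 25 | $\infty$ |

## IV. Discussion & Conclusion

The golden ratio of [4] has two explanations that do not rely on memory-one formulas. Class A is extremal among all finite-state unbending strategies with a single D-mood. The golden ratio is also the quadratic case of a polynomial extremal problem, whose higher cases give the exact thresholds for regular strategies with more moods.

These results limit what can be learned by testing a strategy against extortioners. The strategies built for Theorems 2–4 reward every step an extortioner takes toward fairness, and they yield full mutual cooperation as $\chi\to1$. Nevertheless, a reactive player who reciprocates less than any extortioner can earn more than $b-c$. For a strategy with long memory, the unbending property should thus be supplemented by a structural check, such as having a single D-mood.

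Several questions remain. For $m\ge4$, we locate $r_m$ within an explicit interval of length one but give no closed form. We have not optimized the constant 25, and we do not know whether the golden ratio already fails on the edge $p_2=0$ at memory two. Discounting and execution errors change the slow limit and require a separate analysis.
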